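# State Abstraction as Balanced Rounding in Apprenticeship Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A state abstraction forces many states to share one action distribution, and the resulting errors can accumulate over time. Abel et al. (2019) bound the trade-off between abstraction size and lost value by an Information Bottleneck objective. Even with an optimal quantizer, their approach guarantees a normalized loss of only $O(\sqrt h\,K^{-1/(A-1)})$ for $K$ abstract states, a fixed number $A$ of actions, and effective horizon $h$. We strengthen their theorem by showing that small relative errors can be made to cancel in every finite MDP, at a cost independent of the horizon. As a consequence, the best worst-case loss on MDPs with $n\ge 4^{A+1}K$ states is

$$\Theta\Big(\min\Big\{1,\ \sqrt{\ell}\,\log(eh/\ell)\,K^{-1/(A-1)}\Big\}\Big),\qquad \ell=\min\{h,\log(n/K)\}.$$

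When $n$ is polynomial in $h$, the dependence on the horizon falls from polynomial to polylogarithmic. No method that groups states by the expert's action probabilities alone achieves this.

## 1 Introduction

In Apprenticeship Learning, an agent tries to match an expert whose reward function it does not know (Abbeel and Ng 2004). A *state abstraction* simplifies the agent by merging states, which must then be treated alike (Li, Walsh, and Littman 2006). Merging saves space and costs value, and it is natural to ask for the best rate of exchange.

Abel et al. (2019) express this trade-off through their Compression-Value Abstraction (CVA) objective. Their main theorem bounds it by a function of a Deterministic Information Bottleneck (DIB) objective, and their algorithm, DIBS, locally minimizes the latter. The DIB objective charges each state separately for departing from the expert. It cannot see that an error in one state may offset an error in another.

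The aim of this paper is to measure how much such cancellation is worth. We treat the choice of an abstraction as a rounding problem, in which each state picks one of a few nearby action distributions. Using a method from discrepancy theory, we coordinate these choices through the dynamics.

Concretely, we prove three results. Theorem 1 is a new upper bound on the CVA objective in which relative errors up to $\varepsilon$ cost $O(\varepsilon\sqrt{\log n})$, whatever the horizon. Its case $\varepsilon=0$ is the bound of Abel et al. Theorem 2 shows that the new bound yields the optimal worst-case trade-off, simultaneously in the number of abstract states, the number of ground states, and the horizon. Theorem 3 shows that no reanalysis of DIBS could give this trade-off. On some MDPs, DIBS needs polynomially many abstract states in the horizon although polylogarithmically many suffice.

## 2 Background

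**Markov Decision Processes** (MDPs) in this paper have a set $\mathcal S$ of $n$ states, actions $\mathcal A=\{1,\dots,A\}$ with $A\ge2$, transitions $T$, a start state $s_0$, and a discount $\gamma\in(0,1)$. Put $h=1/(1-\gamma)$. Rewards $r(s,a)$ lie in $[0,\mathrm{RMax}]$, and $\mathrm{VMax}=h\,\mathrm{RMax}$. Logarithms are natural. The symbols $c_A,C_A$ denote positive constants that depend only on $A$.

The *occupancy* of a stationary policy $\pi$ from a start distribution $\nu$ is

$$x^\pi_\nu(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\{s_t=s,\ a_t=a\}.$$

It is the unique vector of the form $\mu(s)\pi(a\mid s)$ that satisfies the flow equations (Puterman 2014):

$$\sum_a x(s',a)=(1-\gamma)\nu(s')+\gamma\sum_{s,a}x(s,a)T(s'\mid s,a).\tag{1}$$

**Apprenticeship Learning** supplies a stationary expert $\pi_E$, which may be stochastic and need not be optimal. Let $\rho_E$ be the state marginal of its occupancy from $s_0$. We abbreviate $x^\pi_{\rho_E}$ to $x^\pi$.

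**A State Abstraction** is a deterministic map $\phi:\mathcal S\to\mathcal S_\phi$ together with an abstract policy $\pi_\phi$. We call the distributions $\pi_\phi(\cdot\mid s_\phi)$ its *codewords*. It acts in the ground MDP through the policy $\bar\pi_\phi(\cdot\mid s)=\pi_\phi(\cdot\mid\phi(s))$. The CVA objective, for $\beta\ge0$, is

$$\mathcal J[\phi]=|\mathcal S_\phi|+\beta\,\mathbb E_{s\sim\rho_E}\big[V^{\pi_E}(s)-V^{\bar\pi_\phi}(s)\big].$$

We write $\mathcal J_\delta$ for the variant that counts only abstract states of $\rho_E$-mass above $\delta$. This is the variant that Abel et al. bound.

The reward is unknown, so a bound should hold for all rewards. Since $\mathbb E_{\rho_E}V^\pi=h\langle x^\pi,r\rangle$, the largest possible value gap is $\mathrm{VMax}\cdot\mathcal L[\phi]$, where the *loss* is the total variation distance

$$\mathcal L[\phi]=\mathrm{TV}\big(x^{\pi_E},x^{\bar\pi_\phi}\big).$$

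**The Deterministic Information Bottleneck** (Tishby, Pereira, and Bialek 1999; Strouse and Schwab 2017) takes the form $\hat{\mathcal J}_{\rm DIB}[\phi]=H(S_\phi)+\beta D_0[\phi]$. Here $H(S_\phi)$ is the entropy of $\phi(s)$ for $s\sim\rho_E$, and

$$D_0[\phi]=\mathbb E_{s\sim\rho_E}\,D_{\rm KL}\big(\pi_E(\cdot\mid s)\,\|\,\bar\pi_\phi(\cdot\mid s)\big).$$

Theorem 2 of Abel et al. bounds $\mathcal J_\delta$ by a function of $\hat{\mathcal J}_{\rm DIB}$, using one lemma for each term. In our normalization, and for $0<\delta\le1/4$, the valid form of this bound is

$$\mathcal J_\delta[\phi]\le 1+\frac{H(S_\phi)}{\delta\log(1/\delta)}+\beta\,\mathrm{VMax}\sqrt{2hD_0[\phi]}.\tag{2}$$

Two details differ from their printed lemmas. The additive $1$ is needed because a single abstract state has zero entropy. The factor $h$ is the total mass of the unnormalized $\rho_E$ in their Equation 9, and it cannot be omitted once $\rho_E$ is a distribution. For example, suppose the expert stays forever in a rewarding state, while the imitator leaves it for a rewardless absorbing state with probability $1-\gamma$ per step. As $\gamma\to1$, we have $D_0=\log(1/\gamma)\to0$, yet the value gap is $\mathrm{VMax}\cdot\gamma/(1+\gamma)$.

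**Channel Quantization** tells us how small $D_0$ can be. Kartowsky and Tal (2017, Corollary 2) prove that the outputs of any channel with $A$ inputs can be merged into $K\ge2A$ letters while losing at most $C_AK^{-2/(A-1)}$ of the mutual information. The exponent is optimal (Tal 2017). If the input is the expert's action and the output is the state, the lost information is $D_0$, with the cluster averages as codewords. The value term of (2) then gives

$$\mathcal L[\phi]\le C_A\sqrt h\;K^{-1/(A-1)}.\tag{3}$$

This is the benchmark that we improve.

## 3 State Abstraction as Rounding

We first modify the distortion so that it ignores errors small enough to be balanced.

**Definition 1** (Window). *For $c\in\Delta(\mathcal A)$ and $\varepsilon\ge0$, the window $\mathcal W_\varepsilon(c)$ is the set of distributions $q$ with $q(a)\propto c(a)w(a)$ for some $w\in[1,1+\varepsilon]^{\mathcal A}$.*

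**Definition 2** ($\varepsilon$-Insensitive Distortion). *For an abstraction $\phi$, let*

$$D_\varepsilon[\phi]=\mathbb E_{s\sim\rho_E}\ \min_{q\in\mathcal W_\varepsilon(\bar\pi_\phi(\cdot\mid s))}D_{\rm KL}\big(\pi_E(\cdot\mid s)\,\|\,q\big).$$

Always $D_\varepsilon\le D_0$, and states at which the expert lies in the window contribute nothing.

### 3.1 The Insensitive Distortion Upper Bounds the CVA Objective

Put $\chi_0=1$, and $\chi_\varepsilon=2^A$ for $\varepsilon>0$. Our main result is the following.

**Theorem 1.** *Fix an MDP, an expert, an abstraction $\phi$, a number $\varepsilon\in[0,1/20]$, and an integer $k\ge1$. There is an abstraction $\psi$, which refines the partition of $\phi$ and does not depend on the reward, such that $|\mathcal S_\psi|\le\chi_\varepsilon|\mathcal S_\phi|+k-1$ and*

$$\mathcal L[\psi]\le\sqrt{2hD_\varepsilon[\phi]}+9\varepsilon\sqrt{\log(1+n/k)}.\tag{4}$$

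*For $k=1$, every reward, and every $\delta\in(0,1/4]$, it satisfies*

$$\mathcal J_\delta[\psi]\le\chi_\varepsilon\Big(1+\frac{H(S_\phi)}{\delta\log(1/\delta)}\Big)+\beta\,\mathrm{VMax}\Big(\sqrt{2hD_\varepsilon[\phi]}+9\varepsilon\sqrt{\log(1+n)}\Big).\tag{5}$$

*When $\varepsilon=0$, one can take $\psi=\phi$.*

Complete proofs appear in the supplementary material at the end of the paper.

At $\varepsilon=0$, inequality (5) is (2). For $\varepsilon>0$, errors inside the windows, for which (2) can charge order $\varepsilon\sqrt h$, cost only order $\varepsilon\sqrt{\log n}$. The price is that each abstract state splits into at most $2^A$ parts. Section 4 shows that the gain survives when abstractions of equal size are compared.

### 3.2 Relating Distortion, Rounding, and Value

The theorem rests on two lemmas. The first handles the error outside the windows. It is the standard trajectory-level Pinsker argument (see, e.g., Tiapkin et al. 2023), adapted to a start from $\rho_E$.

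**Lemma 1.** *If a policy $q$ satisfies $\mathbb E_{\rho_E}D_{\rm KL}(\pi_E(\cdot\mid s)\|q(\cdot\mid s))=D$, then $\mathrm{TV}(x^{\pi_E},x^q)\le\sqrt{2hD}$.*

The second handles the error inside the windows and is the main new ingredient.

**Lemma 2** (Balanced Rounding). *Let $\nu$ be a start distribution, $0<\varepsilon\le1/20$, and $k\ge1$ an integer. Give each state $s$ a finite menu $\mathcal C_s\subset\Delta(\mathcal A)$ such that*

$$c(a)\le(1+\varepsilon)\,c'(a)\qquad\text{for all }c,c'\in\mathcal C_s,\ a\in\mathcal A.\tag{6}$$

*Let $q$ be a policy with $q(\cdot\mid s)\in\operatorname{conv}\mathcal C_s$ for all $s$. Then there is a policy $\pi$, with $\pi(\cdot\mid s)\in\mathcal C_s$ at all but at most $k-1$ states, such that*

$$D_{\rm KL}\big(x^\pi_\nu\,\|\,x^q_\nu\big)\le162\,\varepsilon^2\log(1+n/k).$$

The bound involves neither the discount nor any mixing property of the MDP. When $m$ states remain undecided, a trace argument finds a unit change of their choices whose second-order effect on the occupancy is $O(\varepsilon^2/m)$. A logarithmic potential pays for these changes until fewer than $k$ undecided states are left.

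The proof is constructive and gives Algorithm 1. The *corners* of $\mathcal W_\varepsilon(c)$ are the distributions $c^U(a)\propto c(a)(1+\varepsilon\mathbf 1[a\in U])$ for $U\subseteq\mathcal A$.

> **Algorithm 1** Balanced Refinement
>
> INPUT: $T,\gamma,\rho_E,\pi_E,(\phi,\pi_\phi),\varepsilon>0,k$
>
> OUTPUT: $\psi,\pi_\psi$
>
> 1. At each state, project the expert onto its window, and write the result as a mixture $\lambda_s$ of corners with nested sets $U$.
> 2. At each unreachable state, replace $\lambda_s$ by any one of these corners.
> 3. While at least $k$ of the $\lambda_s$ are not point masses, compute the direction of Lemma 3 and take the step of Section A.2.
> 4. Label each decided state by $\phi(s)$ and its corner. Give each undecided state its own label. Return these labels with their action distributions.

The loop is deterministic and runs $O(nA+n\log n)$ times. An iteration needs linear solves of dimension at most $n$, one singular value decomposition, and evaluations of logarithms. We count these in exact real arithmetic.

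## 4 The Optimal Trade-off

We now apply Theorem 1 at a fixed abstraction size and test it on two families of MDPs.

### 4.1 Trees

Let $\mathcal L^*(K,n,A,\gamma)$ be the supremum of $\inf_{|\mathcal S_\phi|\le K}\mathcal L[\phi]$ over all experts and all MDPs with at most $n$ states, $A$ actions, and discount $\gamma$.

**Theorem 2.** *Let $\gamma\ge1/2$, $K\ge1$, $n\ge4^{A+1}K$, and $\ell=\min\{h,\log(n/K)\}$. Then*

$$c_A\min\Big\{1,\frac{\sqrt\ell\,\log(eh/\ell)}{K^{1/(A-1)}}\Big\}\ \le\ \mathcal L^*(K,n,A,\gamma)\ \le\ \min\Big\{1,\frac{640\sqrt\ell\,\log(eAh/\ell)}{K^{1/(A-1)}}\Big\}.$$

The two sides agree up to a factor depending only on $A$. The upper bound applies Theorem 1 to an explicit grid of codewords. The lower bound uses trees whose branching probabilities are sensitive to rarely played actions. Thus the rate in (3) is the right one only when $n/K$ is exponential in the horizon.

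Optimizing over $K$ bounds the CVA objective with the true number of abstract states, so no threshold $\delta$ is needed.

**Corollary 1.** *For every MDP with $\gamma\ge1/2$, every expert, and every $\beta\ge0$, some abstraction satisfies, for all rewards,*

$$\mathcal J[\psi]\le C_A\Big(1+\big(\beta\,\mathrm{VMax}\sqrt{\log(2n)}\,\log(eh)\big)^{1-1/A}\Big).$$

The same optimization applied to (3) has $\sqrt h$ in place of $\sqrt{\log(2n)}\log(eh)$.

### 4.2 Corridors

Call $\phi$ *action-based* if $\phi(s)=\phi(s')$ whenever $\pi_E(\cdot\mid s)=\pi_E(\cdot\mid s')$. The assignment step of DIBS depends on $s$ only through $\pi_E(\cdot\mid s)$. With state-independent tie-breaking, its output is therefore action-based for every $\beta$ and every initialization.

**Theorem 3.** *For every $A\ge2$, $K\ge1$, and $\gamma\ge1/2$, there are an MDP with at most $4^{A+1}K\sqrt h$ states and an expert for which both of the following hold.*

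1. *Every action-based abstraction with at most $K$ abstract states has loss at least $c_A\min\{1,\sqrt h\,K^{-1/(A-1)}\}$.*
2. *Some abstraction with at most $K$ abstract states has loss at most $C_A(\log eh)^{3/2}K^{-1/(A-1)}$.*

To guarantee a small constant loss on these MDPs, DIBS needs order $h^{(A-1)/2}$ abstract states. Balanced rounding needs only order $(\log eh)^{3(A-1)/2}$.

## 5 Related Work

The closest work is Abel et al. (2019), from which we take the objective and the setting. Abel, Hershkowitz, and Littman (2016) bound the value lost by approximate abstractions for a given reward. Rosas (2026) uses rate-distortion theory to adapt state-action abstractions, and decomposes value error into learning and abstraction terms. We differ in seeking the optimal number of abstract states for all rewards at once.

Ross and Bagnell (2010) and Xu, Li, and Yu (2020) show how per-state imitation errors compound. The example after (2) is of the kind they use. Tiapkin et al. (2023) and Foster, Block, and Misra (2024) obtain sharper bounds from divergences between trajectory laws, and Cao and Xie (2026) extend that approach to quantized actions. Lemma 2 controls occupancies directly, so it does not need the trajectory laws to be close. The fine part of our grid uses the square-root coordinates of Kartowsky and Tal (2017). The name in Definition 2 is borrowed from Vapnik (1995).

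For Markov chains, O'Cinneide (1993) proves that small relative errors $\varepsilon$ in the transition probabilities change the stationary distribution by relative error $O(n\varepsilon)$. That bound is also free of mixing times, and it covers arbitrary errors. We choose the errors and obtain $\sqrt{\log n}$ in total variation. Peng (2026) studies policy rounding for a given reward under a budget on the number of edited states.

Our rounding scheme follows a pattern from discrepancy theory: move a fractional solution until its coordinates become integral (Beck and Fiala 1981; Lovett and Meka 2012), and steer by the second derivative of a potential (Bansal, Laddha, and Vempala 2022; Pesenti and Vladu 2023). Watching a chain on a subset of its states is classical (Meyer 1989), as is the decomposition into nested sets (Lovász 1983). To our knowledge, the existence of a low-curvature direction in every MDP (Lemma 3) is new, as are Lemma 2 and the rate in Theorem 2.

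## 6 Conclusion

We strengthened the bound of Abel et al. (2019) by balancing errors across states, and we determined the worst-case trade-off between compression and value for every fixed number of actions. The method needs the transition model and the expert's action probabilities, and it is open how many samples would replace them. The best dependence of the constants on $A$ is also open. Lastly, our guarantees are optimal in the worst case, and we do not claim to minimize the CVA objective on each individual MDP.

## Supplementary Material

We often use the *stopped process*, which halts with probability $1-\gamma$ after each action. The occupancy is the law of its final state-action pair. It also equals $1-\gamma$ times the expected number of visits to each pair. A state or pair is *reachable* if its occupancy is positive.

### A.1 A Direction of Low Curvature

In this section and the next, sums range over reachable states and pairs.

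**Lemma 3.** *Let $\pi$ be a policy with occupancy $x=x^\pi_\nu$, let $\varepsilon>0$, and let $B$ be a set of $m\ge1$ reachable states. For $s\in B$, let $d_s$ satisfy $|d_s(a)|\le\varepsilon$ and $\sum_a\pi(a\mid s)d_s(a)=0$. Then there are a unit vector $\xi\in\mathbb R^B$ and a function $g$ on states such that*

$$z(s,a)=\begin{cases}g(s)+\xi_sd_s(a),&s\in B,\\ g(s),&s\notin B\end{cases}$$

*has the following properties.*

1. *For every real $t$, the vector $x(s,a)(1+tz(s,a))$ satisfies (1).*
2. *$\sum_{s\in B}g(s)^2\le25\varepsilon^2$, and $|z(s,a)|\le6\varepsilon$ everywhere.*
3. *$\sum_{s,a}x(s,a)z(s,a)^2\le144\,\varepsilon^2/m$.*

*Proof.* For $\xi\in\mathbb R^B$ and small $t$, define $\pi_t(a\mid s)=\pi(a\mid s)(1+t\xi_sd_s(a))$ on $B$, and $\pi_t=\pi$ elsewhere. Let $x_t$ be its occupancy, with state marginal $\mu_t$. These depend smoothly on the vector $t\xi$. Set

$$g(s)=\tfrac{d}{dt}\log\mu_t(s)\big|_{t=0}.$$

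Then $g$ is linear in $\xi$, and $z=\frac d{dt}\log x_t|_{t=0}$. Differentiating (1) shows that $xz$ solves the homogeneous flow equations, which gives property 1 for every $\xi$. Write $g|_B=G\xi$ for an $m\times m$ matrix $G$.

*Step 1: an equation for $G$.* For $s,s'\in B$, let $R(s'\mid s,a)$ be the probability that, after the pair $(s,a)$, the stopped process visits $B$ again and does so first at $s'$. Let $\nu_B(s')$ be the probability that its first visit to $B$ is at $s'$. Neither depends on $t$, because the policy is unchanged outside $B$.

Classify the visits to $s'$ by the preceding visit to $B$, and move the returns from $s'$ itself to the left side:

$$\sum_ax_t(s',a)\big(1-R(s'\mid s',a)\big)=(1-\gamma)\nu_B(s')+\sum_{s\in B\setminus\{s'\}}\sum_ax_t(s,a)R(s'\mid s,a).\tag{7}$$

Let $F(s')$ be the common value at $t=0$. It is positive because $R\le\gamma$. Define $W(s',s')=0$ and

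$$W(s',s)=\frac{1}{F(s')}\sum_ax(s,a)R(s'\mid s,a)\qquad(s\ne s').$$

By (7), $W$ is nonnegative with row sums at most one. Differentiate (7) at $0$ and divide by $F(s')$. This gives $(I-W)G=E$, where

$$E(s',s')=-\frac1{F(s')}\sum_ax(s',a)\big(1-R(s'\mid s',a)\big)d_{s'}(a),$$

$$E(s',s)=\frac1{F(s')}\sum_ax(s,a)R(s'\mid s,a)d_s(a)\qquad(s\ne s').$$

Hence $|E(s',s')|\le\varepsilon$, and $|E(s',s)|\le\varepsilon W(s',s)$ off the diagonal. In the Frobenius norm,

$$\operatorname{tr}(I-W)=m,\qquad\|I-W\|_F^2\le2m,\qquad\|E\|_F^2\le2m\varepsilon^2.\tag{8}$$

*Step 2: many singular values of $G$ are small.* Choose orthonormal bases $(\xi^j)$ and $(u^j)$ of $\mathbb R^B$ with $G\xi^j=\sigma_ju^j$ and $\sigma_j\ge0$. Let $J=\{j:\sigma_j\le5\varepsilon\}$. For $j\notin J$ we have $(I-W)u^j=E\xi^j/\sigma_j$. By Cauchy–Schwarz and (8),

$$m=\sum_j\langle u^j,(I-W)u^j\rangle\le\sum_{j\notin J}\frac{\|E\xi^j\|}{5\varepsilon}+\sum_{j\in J}\|(I-W)u^j\|\le\frac{\sqrt2}{5}m+\sqrt{2m|J|}.$$

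Therefore $|J|\ge\frac12(1-\sqrt2/5)^2m\ge m/4$.

Let $z^j$ be the function $z$ for $\xi=\xi^j$. For $s\in B$ we have $z^j(s,a)=\sigma_ju^j_s+d_s(a)\xi^j_s$. The rows of an orthogonal matrix have unit norm, so the triangle inequality in $\mathbb R^J$ gives

$$\sum_{j\in J}z^j(s,a)^2\le(5\varepsilon+\varepsilon)^2=36\varepsilon^2.\tag{9}$$

*Step 3: inequality (9) also holds outside $B$.* Let $y$ be a reachable pair whose state is outside $B$. Classifying visits to $y$ by the last preceding visit to $B$ gives

$$x_t(y)=b(y)+\sum_{f\in B\times\mathcal A}x_t(f)L(f,y).$$

Here $b(y)$ is $1-\gamma$ times the expected number of visits to $y$ before any visit to $B$. The number $L(f,y)$ is the expected number of visits to $y$ after $f$ and before any further visit to $B$. Both are nonnegative and independent of $t$. Thus

$$z^j(y)=\sum_f\frac{x(f)L(f,y)}{x(y)}\,z^j(f).$$

The weights are nonnegative, independent of $j$, and sum to at most one. The triangle inequality extends (9) to $y$.

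Finally, average (9) against the distribution $x$. Some $j\in J$ has $\sum x\,(z^j)^2\le36\varepsilon^2/|J|\le144\varepsilon^2/m$. Take $\xi=\xi^j$. Property 2 follows from $\sigma_j\le5\varepsilon$ and (9). ∎

### A.2 Proof of Lemma 2

By (6), all members of $\operatorname{conv}\mathcal C_s$ have the same support. All policies drawn from these hulls therefore have the same reachable pairs. At each unreachable state, choose any menu item, and ignore such states from now on.

Describe a policy by weights $\lambda_s\in\Delta(\mathcal C_s)$, so that $\pi_\lambda(\cdot\mid s)=\sum_c\lambda_s(c)\,c$. Let $x_\lambda$ be its occupancy, and define

$$\Psi(\lambda)=\sum_s\big(1-\|\lambda_s\|_2^2\big),\qquad\Phi(\lambda)=D_{\rm KL}(x_\lambda\|x^q_\nu)+162\,\varepsilon^2\log\big(1+\Psi(\lambda)/k\big).$$

Both terms of $\Phi$ are nonnegative. Start from weights representing $q$, where $\Phi\le162\varepsilon^2\log(1+n/k)$.

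*The path.* Let $B$ be the set of states at which $\lambda_s$ is not a point mass, and suppose $m=|B|\ge k$. For $s\in B$, choose distinct $c_s,c'_s$ in the support of $\lambda_s$, and put

$$d_s(a)=\frac{c_s(a)-c'_s(a)}{\pi_\lambda(a\mid s)}.$$

This function has mean zero under $\pi_\lambda(\cdot\mid s)$. Also $|d_s|\le\varepsilon$, because (6) gives $\max_cc(a)-\min_cc(a)\le\varepsilon\min_cc(a)$.

Take $\xi,g,z$ from Lemma 3. Define $\lambda(t)$ by moving, at each $s\in B$, the weight

$$u_s(t)=\frac{t\xi_s}{1+tg(s)}$$

from $c'_s$ to $c_s$. For $|t|\le1/5$ we have $|tg(s)|\le0.05$ on $B$ and $|tz|\le0.06$ everywhere. Each $u_s$ is monotone on this range. So the set $\mathcal I$ of $t\in[-1/5,1/5]$ with $\lambda(t)\ge0$ is a closed interval with $0$ in its interior.

If $\mu$ is the state marginal of $x_\lambda$, then

$$x_\lambda(s,a)\big(1+tz(s,a)\big)=\mu(s)\big(1+tg(s)\big)\,\pi_{\lambda(t)}(a\mid s).$$

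The left side satisfies (1). By uniqueness, $x_{\lambda(t)}=x_\lambda(1+tz)$ exactly, for all $t\in\mathcal I$.

*Concavity along the path.* On $\mathcal I$,

$$\frac{d^2}{dt^2}D_{\rm KL}(x_{\lambda(t)}\|x^q_\nu)=\sum\frac{x_\lambda z^2}{1+tz}\le\frac{144\,\varepsilon^2}{0.94\,m}\le\frac{154\,\varepsilon^2}m.$$

Next, $u_s'=\xi_s/(1+tg(s))^2$ and $u_s''=-2\xi_sg(s)/(1+tg(s))^3$. Since $\sum_B|\xi_sg(s)|\le5\varepsilon\le1/4$,

$$\Psi''=-\sum_{s\in B}\Big(4(u_s')^2+2u_s''\,\big[\lambda_s(t)(c_s)-\lambda_s(t)(c_s')\big]\Big)\le-\frac4{1.05^4}+\frac1{0.95^3}\le-2.$$

Only states in $B$ contribute to $\Psi$, so $k+\Psi\le2m$. Hence $(\log(k+\Psi))''\le\Psi''/(k+\Psi)\le-1/m$, and

$$\Phi''\le(154-162)\,\varepsilon^2/m=-8\varepsilon^2/m\qquad\text{on }\mathcal I.$$

*The step.* Move to an endpoint $t$ of $\mathcal I$ with $t\,\Phi'(0)\le0$. Then $\Phi$ decreases by at least $4\varepsilon^2t^2/m$. Either a positive weight becomes zero, or $|t|=1/5$ and $\Phi$ decreases by at least $4\varepsilon^2/(25n)$.

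Zero weights stay zero, and $\Phi\ge0$. So after at most $\sum_s|\mathcal C_s|+1013\,n\log(1+n/k)$ steps we have $|B|<k$. The final divergence is at most the final value of $\Phi$, which is at most its initial value. ∎

### A.3 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Assume $D<\infty$. Let $\nu_i$ be the law of the expert's state at time $i$ from $s_0$, and let $\kappa_i=\mathbb E_{\nu_i}D_{\rm KL}(\pi_E(\cdot\mid s)\|q(\cdot\mid s))$. Then $\rho_E=(1-\gamma)\sum_i\gamma^i\nu_i$ and $\sum_i\gamma^i\kappa_i=hD$. The chain rule for stopped trajectories, followed by data processing, gives

$$D_{\rm KL}(x^{\pi_E}_{\nu_i}\|x^q_{\nu_i})\le\sum_{j\ge0}\gamma^j\kappa_{i+j}\le\gamma^{-i}hD.$$

Occupancy is linear in the start distribution. By convexity of total variation and Pinsker's inequality,

$$\mathrm{TV}(x^{\pi_E},x^q)\le(1-\gamma)\sum_i\gamma^{i/2}\sqrt{hD/2}=(1+\sqrt\gamma)\sqrt{hD/2}\le\sqrt{2hD}.\qquad∎$$

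*Proof of Theorem 1.* Let $q(\cdot\mid s)$ attain the minimum in Definition 2. Lemma 1 gives $\mathrm{TV}(x^{\pi_E},x^q)\le\sqrt{2hD_\varepsilon[\phi]}$. For $\varepsilon=0$ this is (4) with $\psi=\phi$.

Let $\varepsilon>0$. Fix $s$, put $c=\bar\pi_\phi(\cdot\mid s)$, and write $q(a\mid s)\propto c(a)w(a)$ as in Definition 1. With $U_u=\{a:w(a)>1+\varepsilon u\}$,

$$w(a)=\int_0^1\big(1+\varepsilon\mathbf 1[a\in U_u]\big)\,du.$$

So $q(\cdot\mid s)$ is a convex combination of the at most $A+1$ corners $c^{U_u}$. Let these form $\mathcal C_s$. The sets $U_u$ are nested. Passing from $U$ to $U'\supseteq U$ multiplies each unnormalized coordinate, and also the normalizing constant, by a factor in $[1,1+\varepsilon]$. This proves (6).

Apply Lemma 2 with $\nu=\rho_E$ to obtain $\pi$. If $\pi(\cdot\mid s)=c^U$, set $\psi(s)=(\phi(s),U)$, with codeword $c^U$. Give each of the at most $k-1$ other states its own abstract state, with codeword $\pi(\cdot\mid s)$. Then $\bar\pi_\psi=\pi$, and the size bound holds. Pinsker's inequality gives $\mathrm{TV}(x^q,x^\pi)\le9\varepsilon\sqrt{\log(1+n/k)}$, and (4) follows from the triangle inequality.

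For (5), at most one block of $\phi$ has mass above $1/2$. Each block of mass $p\in(\delta,1/2]$ contributes $p\log(1/p)\ge\delta\log(1/\delta)$ to the entropy. Indeed, $p\log(1/p)$ is concave, increases on $(0,1/4]$, and takes equal values at $1/4$ and $1/2$. So at most $1+H(S_\phi)/(\delta\log(1/\delta))$ blocks of $\phi$ have mass above $\delta$. Every block of $\psi$ of mass above $\delta$ lies in one of them, and for $k=1$ each splits into at most $\chi_\varepsilon$ parts. ∎

### A.4 The Upper Bound of Theorem 2, and Corollary 1

Put

$$\tau=\frac{\ell}{Ah}\le\frac12,\qquad\Lambda=\log\frac e\tau,\qquad N=\Big\lfloor\frac{K^{1/(A-1)}}{32\Lambda}\Big\rfloor.$$

If $N<20$, the asserted bound equals $1$ and is trivial. Otherwise let $\varepsilon=1/N$, and consider the grid

$$\{\tau(j\varepsilon)^2:1\le j\le N\}\ \cup\ \Big\{\tau(1+\varepsilon)^j:1\le j\le\Big\lceil\tfrac{\log(1/\tau)}{\log(1+\varepsilon)}\Big\rceil\Big\}.$$

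It has at most $N+2N\log(1/\tau)+1\le2N\Lambda$ points, and its largest point is at least $1$.

*The initial abstraction.* For a state $s$, let $p=\pi_E(\cdot\mid s)$, let $a^*$ be a most likely action, and put $\bar p=p/p(a^*)$. Set $w(a^*)=1$. For $a\ne a^*$, let $w(a)$ be the least grid point that is at least $\bar p(a)$. Define $\phi(s)=(a^*,w)$, with codeword $w/\|w\|_1$. Since $2^{A+1}A\le16^{A-1}$,

$$2^A|\mathcal S_\phi|\le2^AA(2N\Lambda)^{A-1}\le\tfrac12(32N\Lambda)^{A-1}\le K/2.$$

*Its distortion.* Let $v$ be any positive vector, and put $\tilde v=p(a^*)v$. Using $\log y\le y-1$ twice,

$$D_{\rm KL}\Big(p\,\Big\|\,\frac v{\|v\|_1}\Big)=\sum_ap(a)\log\frac{p(a)}{\tilde v(a)}+\log\|\tilde v\|_1\le\sum_ap(a^*)\frac{(v(a)-\bar p(a))^2}{v(a)}.\tag{10}$$

First take $v=w$. A coordinate with $\bar p(a)\le\tau$ contributes at most $4(\sqrt{w(a)}-\sqrt{\bar p(a)})^2\le4\tau\varepsilon^2$. Any other coordinate has $\bar p(a)\le w(a)\le(1+\varepsilon)\bar p(a)$ and contributes at most $\varepsilon^2p(a)$. Thus

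$$D_0[\phi]\le4A\tau\varepsilon^2+\varepsilon^2\le5\varepsilon^2.$$

Next take $v(a)=w(a)$ where $\bar p(a)\le\tau$, and $v(a)=\bar p(a)$ elsewhere. All ratios $(1+\varepsilon)v(a)/w(a)$ lie in $[1,1+\varepsilon]$, so $v/\|v\|_1$ is in the window of the codeword. By (10),

$$D_\varepsilon[\phi]\le4A\tau\varepsilon^2=4\varepsilon^2\ell/h.$$

*The loss.* If $\ell=h$, use $\phi$ itself. Lemma 1 bounds its loss by $\varepsilon\sqrt{10\ell}$.

If $\ell=\log(n/K)$, apply Theorem 1 with $k=\lceil K/2\rceil$. The result has at most $K$ abstract states. Since $\log(1+n/k)\le\log(1+2n/K)\le2\ell$, its loss is at most $\varepsilon(\sqrt8+9\sqrt2)\sqrt\ell$.

In both cases the loss is at most $16\sqrt\ell/N$. Since $N\ge20$, we have $1/N\le\frac{21}{20}\cdot32\Lambda K^{-1/(A-1)}$, which gives the stated bound. ∎

*Proof of Corollary 1.* Apply the upper bound with $4^{A+1}Kn$ in place of $n$, so that $1\le\ell\le C_A\log(2n)$. With $Y=\beta\,\mathrm{VMax}\sqrt{\log(2n)}\log(eh)$, this gives $\mathcal J\le K+C_AYK^{-1/(A-1)}$. Take $K=\max\{1,\lceil Y^{1-1/A}\rceil\}$. ∎

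### A.5 A Common Construction for the Lower Bounds

*Types.* Fix a parameter $\Lambda\ge1$, to be chosen separately in Sections A.6 and A.7. Let $m=\lceil(2K)^{1/(A-1)}\rceil\le4K^{1/(A-1)}$. A *type* is a vector $\theta\in\{0,\dots,m-1\}^A$ with $\theta_A=0$. The number $M=m^{A-1}$ of types satisfies $2K\le M\le2^AK$.

In a state of type $\theta$, action $a$ *succeeds* with probability $e^{-\Lambda\theta_a/m}$. Otherwise the state does not change. Every action distribution $c$ thus succeeds with probability at least $e^{-\Lambda}$. Given success, its action has law

$$P(a)\propto c(a)e^{-\Lambda\theta_a/m}.$$

The expert plays $a$ with probability proportional to $e^{\Lambda\theta_a/m}$, which makes $P$ uniform. In states without a type, actions have no effect and the expert is uniform.

Say that $c$ *fits* $\theta$ if $c$ has full support and $|\log(P(a)/P(A))|<\Lambda/(2m)$ for all $a$. Since

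$$\log\frac{P(a)}{P(A)}=\log\frac{c(a)}{c(A)}-\frac{\Lambda\theta_a}m,$$

each $c$ fits at most one type. For any abstraction with at most $K$ codewords, at least half of the types are therefore *missed*, meaning that no codeword fits them.

If $c$ does not fit $\theta$, then $\min P\le e^{-\Lambda/(2m)}\max P$, so $\max P-\min P\ge(1-e^{-\Lambda/(2m)})/A$. Also $1\ge A\min P+(\max P-\min P)$. Using $1-e^{-y}\ge\frac12\min\{1,y\}$, we get

$$\min_aP(a)\le\frac1A-\Delta,\qquad\Delta:=\frac{\min\{1,\Lambda/m\}}{4A^2}.\tag{11}$$

*The start state.* The MDP consists of $s_0$ and several closed components, each with an entry state. From $s_0$ the process stays put with probability $\gamma$. Otherwise it moves to the entry of a uniformly random component. Hence $\rho_E(s_0)=1/(1+\gamma)\ge1/2$.

Fix an abstraction, and let $\pi=\bar\pi_\phi$. We will choose a state reward $r$ with values in $[0,1]$ and $r(s_0)=0$ that has two properties inside the components:

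- Under the expert, $r(s_t)$ is a martingale.
- Under $\pi$, the expected one-step decrease $b(s)=r(s)-\mathbb E_\pi[r(s_{t+1})\mid s_t=s]$ is nonnegative.

Then $V^{\pi_E}=hr$ inside the components. Summation by parts shows that the normalized gap $\Gamma=(V^{\pi_E}-V^\pi)/h$ at a component state $s$ is

$$\Gamma(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^{t+1}b(s_t)\ \Big|\ \text{start at }s\Big]\ge0.\tag{12}$$

Let $\bar\Gamma$ be the average of $\Gamma$ over the entries. The Bellman equation at $s_0$ gives $\Gamma(s_0)=\frac\gamma{1+\gamma}\bar\Gamma\ge\bar\Gamma/3$. Since $\Gamma\ge0$ everywhere,

$$\mathcal L[\phi]\ge\mathbb E_{\rho_E}\Gamma\ge\bar\Gamma/6.\tag{13}$$

### A.6 The Lower Bound of Theorem 2

*The MDP.* Take $\Lambda=\log(eh/\ell)$ and $d=\max\{1,\lfloor\ell/(2\log A)\rfloor\}$. Then $\ell/(4\log A)\le d\le\ell$.

For each type $\theta$, make one component: a complete $A$-ary tree of depth $d$, entered at its root. Its internal nodes have type $\theta$, and its leaves are absorbing. A successful action $a$ at node $v$ leads to the child $v_a$.

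The MDP has at most $2MA^d\le2^{A+1}KA^d$ states. This is at most $n$, because both $2^{A+1}$ and $A^d\le\max\{A,e^{\ell/2}\}$ are at most $\sqrt{n/K}$.

*The reward.* Fix an abstraction with at most $K$ abstract states. At an internal node $v$, let $\sigma_v$ be its success probability and $P_v$ its action law given success. *Mark* the edge to one child that minimizes $P_v$. Define

$$f(y)=\frac12+\frac{y-d/A}{8\sqrt d},\quad\text{clipped to }[0,1].$$

A leaf whose root path has $y$ marked edges gets reward $f(y)$. An internal node gets the average reward of its children. The reward is then a martingale under the expert.

The reward of a node depends only on its depth and on the number of marks above it, and it is nondecreasing in that number. So the unmarked children of $v$ share one reward, which is at most that of the marked child. The marked child has $P_v$-probability at most $1/A$. Hence

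$$\bar b(v):=r(v)-\sum_aP_v(a)r(v_a)\ge0,$$

and $b(v)=\sigma_v\bar b(v)\ge0$, as required.

*Discounting.* We have $\Gamma=0$ at the leaves, and (12) gives

$$\Gamma(v)=\alpha_v\Big(\bar b(v)+\sum_aP_v(a)\Gamma(v_a)\Big),\qquad\alpha_v=\frac{\gamma\sigma_v}{1-\gamma+\gamma\sigma_v}\ge e^{-2e^\Lambda/h}=e^{-2e/\ell}.$$

Unroll this recursion over the $d\le\ell$ levels. All terms are nonnegative, and the expected sum of the $\bar b$ terms telescopes. Therefore

$$\Gamma(\text{root})\ge e^{-2e}\big(r(\text{root})-\mathbb E_\pi\, r(\text{leaf reached})\big).$$

*The gap in a missed tree.* Let $Q(p)=\mathbb Ef(\mathrm{Bin}(d,p))$, so that $r(\text{root})=Q(1/A)$. In a tree of a missed type, (11) shows that each level is crossed by a marked edge with conditional probability at most $1/A-\Delta$. The number of marks is thus stochastically dominated by $\mathrm{Bin}(d,1/A-\Delta)$, and the expected leaf reward is at most $Q(1/A-\Delta)$.

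We have $Q'(p)=d\,\mathbb E[f(Y+1)-f(Y)]\ge0$ with $Y\sim\mathrm{Bin}(d-1,p)$. Suppose $|p-1/A|\le1/\sqrt d$, so that $|\mathbb EY-d/A|\le\sqrt d+1$. By Chebyshev's inequality, $|Y-\mathbb EY|\le\sqrt d$ with probability at least $3/4$. On that event, both $Y$ and $Y+1$ are within $4\sqrt d$ of $d/A$, where $f$ is linear. Thus $Q'(p)\ge3\sqrt d/32$, and

$$Q(1/A)-Q(1/A-\Delta)\ge\tfrac3{32}\min\{1,\Delta\sqrt d\}.$$

At least half of the trees are missed, so (13) gives

$$\mathcal L[\phi]\ge\frac{e^{-2e}}{128}\min\{1,\Delta\sqrt d\}\ge c_A\min\Big\{1,\frac{\sqrt\ell\,\Lambda}{K^{1/(A-1)}}\Big\}.$$

The last step uses $d\ge\ell/(4\log A)$, $\ell\ge1$, and $m\le4K^{1/(A-1)}$. ∎

### A.7 Proof of Theorem 3

*The MDP.* Take $\Lambda=1$ and $w=\lfloor\sqrt h\rfloor\ge\sqrt h/2$. For each type $\theta$ and action $j$, make one component: a corridor $\{-w,\dots,w\}$ entered at $0$. Its ends are absorbing, and its interior states have type $\theta$.

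A successful action $a$ moves right with probability $\frac12(1+\mathbf 1[a=j]-1/A)$, and left otherwise. The mean step given success is $P(j)-1/A$, which is zero for the expert. There are $1+MA(2w+1)\le4^{A+1}K\sqrt h$ states.

*Part 2.* Apply the upper bound of Theorem 2 with $n=\lceil4^{A+1}K\sqrt h\rceil$, for which $1\le\ell\le C_A\log(eh)$.

*Part 1.* An action-based abstraction uses one codeword at all interior states of a given type. For each missed type $\theta$, use (11) to select a corridor $(\theta,j)$ with $P(j)\le1/A-\Delta$. The selected corridors form a fraction at least $1/(2A)$ of all components. Give position $i$ in each of them the reward $(i+w)/(2w)$, and give all other states reward zero.

In a selected corridor, the position $i_t$ has mean step $-\eta$ at every interior state, for some $\eta\ge\Delta/e$. So $b=\eta/(2w)$ at those states, and the reward has both properties required in Section A.5. Start from $i_0=0$, let $t^*$ be the absorption time, and put

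$$Z=\sum_t\gamma^t\Pr\{t^*>t\}=h\big(1-\mathbb E\gamma^{t^*}\big).$$

By (12), $\Gamma(0)=\gamma\eta Z/(2w)$.

Before absorption, the expected increase of $i_t^2$ in one step is at most $1+2w\eta$. Afterwards $i_t^2=w^2\le h$. Therefore

$$(1+2w\eta)Z\ge\sum_t\gamma^{t+1}\mathbb E\big[i_{t+1}^2-i_t^2\big]=(1-\gamma)\sum_t\gamma^t\,\mathbb E\,i_t^2\ge w^2\,\mathbb E\gamma^{t^*}\ge w^2-Z.$$

It follows that $Z\ge w^2/(2+2w\eta)$, and

$$\Gamma(0)\ge\frac{\gamma\,w\eta}{4(1+w\eta)}\ge\frac{\min\{1,w\eta\}}{16}.$$

By (13), $\mathcal L[\phi]\ge\min\{1,w\Delta/e\}/(192A)$. Since $w\ge\sqrt h/2$ and $\Delta\ge K^{-1/(A-1)}/(16A^2)$, this proves part 1. ∎
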